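\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\Bin}{\operatorname{Bin}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Toeholds after a stock split]{Toeholds after a Stock Split:\\ Sharp bounds on the profit in symmetric equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Banakh, Banakh, Vovk and Trisch showed that if every shareholder owns one share, then buying out one shareholder before a tender offer does not change the investor's expected profit. We determine how far this fails when each of $N$ shareholders owns $h$ shares. As in their model, shareholders play a symmetric equilibrium (the best one for the investor, if there are several), and the seller of a toehold is paid her payoff from an immediate offer. For every $h\ge2$ and infinitely many $N$ we find a control threshold for which the profit without a toehold is less than $h/2$, while one buyout adds exactly $(h-1)(N-1)$ to it and makes the takeover certain. This gain is within $h$ of the largest possible. For $h=2$ the threshold is simple majority, and each further buyout lowers the profit. For simple majority and any fixed $h$, the profit from buying out $t\ge1$ shareholders has order $\sqrt N$ if $h$ is odd and $N/\sqrt t+N^{2/3}$ if $h$ is even, except within $O(\log N)$ of fewer than $h/2$ critical sizes, at which it has order $N$.
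\end{abstract}
\maketitle

\section{Introduction}

This paper is concerned with how much an investor can gain by acquiring a stake in a firm, called a toehold, before making a tender offer. Grossman and Hart \cite{GH} observed that small shareholders prefer to keep their shares and free-ride on the investor's improvements. Bagnoli and Lipman \cite{BL} showed that with finitely many shareholders some profit survives, because a shareholder may be pivotal. Banakh, Banakh, Vovk and Trisch \cite{BBVT} added a toehold purchase to the symmetric equilibrium of that model. Each of their $N=2n+1$ shareholders owns one share, and one of them sells it for what she would have obtained in the tender offer. The investor's profit, which has order $\sqrt N$, stays exactly the same, and the probability of takeover grows by an amount of order $1/\sqrt N$.

The paper \cite{BBVT} opens with the question whether an investor wants the largest toehold he is allowed to have. A toehold is a classical source of takeover profit (Shleifer, Vishny \cite{SV}). Explanations of small toeholds have relied on rival bidders and takeover laws (Ravid, Spiegel \cite{RS}), on information revealed by trading (Bris \cite{B}), or on resistance by management (Goldman, Qian \cite{GQ}; Betton, Eckbo, Thorburn \cite{BET}). Later work treats privately informed shareholders (Ekmekci, Kos \cite{EK}) and toeholds in multi-round auctions (Naboulsi \cite{N}).

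We use none of these features. We keep the rules of \cite{BBVT} and let each shareholder own $h$ shares, any number of which she may tender. Tender offers with several shares per shareholder were studied by Holmstr\"om and Nalebuff \cite{HN}, which together with \cite{BBVT} is the closest earlier work. They constructed equilibria in which a shareholder randomizes between two adjacent numbers of shares, and showed that the investor can keep a substantial part of the surplus when holdings are large and divisible. Our question is the value of a toehold that has to be paid for. To answer it we need bounds on \emph{all} symmetric equilibria, and on the prices at which the toehold is bought. To our knowledge these bounds and the resulting comparison of strategies are new.

The strategies are described in Section~\ref{s:models}. Theorem~\ref{t:one} exhibits firms in which buying out one shareholder raises the investor's part of the total surplus from less than $\frac1{2N}$ to more than $(1-\frac1h)(1-\frac1N)$, and shows that this gain is optimal up to the value of $h$ shares. In these firms the symmetric equilibrium is unique at every price in $(0,1)$, both with and without the toehold. Theorem~\ref{t:two} treats all toeholds for $h=2$, even $N$ and simple majority: the best strategy is to buy out exactly one shareholder. Section~\ref{s:bounds} explains these examples by a divisibility condition. Theorem~\ref{t:upper} bounds the investor's payoff in terms of the distance from the number of missing shares to the nearest multiple of the number of remaining shareholders. Theorem~\ref{t:order} gives matching lower and upper bounds on the profit for simple majority and fixed $h$, at a few critical toehold sizes and outside logarithmic windows around them. In particular, for odd $h\ge3$ the investor has to buy out about a fraction $\frac1{h+1}$ of the shareholders before the order of his profit improves. Section~\ref{s:concl} contains conclusions and the limits of the analysis.

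\section{Models}\label{s:models}

A firm has $N\ge2$ risk-neutral shareholders with $h$ shares each. A share is worth $1$ if the investor obtains at least $K$ shares and $0$ otherwise, where $1\le K\le hN$. \emph{Simple majority} means $K=\lfloor hN/2\rfloor+1$.

Suppose that the investor has bought out $t$ shareholders, where $ht<K$. Then
$$M=N-t\qquad\text{and}\qquad k=K-ht$$
are the numbers of remaining shareholders and of missing shares. The investor makes an unconditional offer at a price $X\in[0,1]$ per share. Each remaining shareholder independently tenders $j\in\{0,\dots,h\}$ shares with probability $p_j$. Let $S$ be the total number of tendered shares, and $S'$ the number tendered by $M-1$ given shareholders. A shareholder who tenders $j$ shares sees a takeover with probability $G_j=\Pr(S'\ge k-j)$ and expects the payoff
\begin{equation}\label{eq:u}
u_j=jX+(h-j)G_j=hX+(h-j)(G_j-X).
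\end{equation}
The pair $(X,p)$ is an \emph{equilibrium} if $u_j$ equals $U=\max_iu_i$ for every $j$ in the support of $p$. Thus all equilibria in this paper are symmetric. Comparison with $u_h=hX$ shows that in an equilibrium
\begin{equation}\label{eq:GX}
G_j\ge X\quad\text{for every $j<h$ in the support of $p$.}
\end{equation}

The probability of takeover is $P=\sum_jp_jG_j$. The investor's expected profit on the tendered shares is
\begin{equation}\label{eq:Q}
Q=\E\big[S(\mathbf 1_{S\ge k}-X)\big]=M\sum_jp_j\,j\,(G_j-X)=M(hP-U),
\end{equation}
and his payoff including the toehold is $V=htP+Q$. If $X=1$, then $V\le ht$, with equality in the equilibrium in which all shares are tendered. A price above $1$ would give less than $ht$.

The set of equilibria is compact and nonempty. We fix any equilibrium that maximizes $V$ and denote its parameters by $X_t,P_t,U_t,V_t$. In the \emph{strategy $\mathcal S_t$} the investor buys out $t$ shareholders one after another and then makes this offer. As in \cite{BBVT}, each seller is paid what she would obtain if the offer were made at once. The expected profit of $\mathcal S_t$ is therefore
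$$\Pi_t=V_t-\sum_{s=0}^{t-1}U_s.$$
For $h=1$, $N=2n+1$ and $K=n+1$, the strategies $\mathcal S_0$ and $\mathcal S_1$ are the no-toehold and toehold strategies of \cite{BBVT}.

For $B\sim\Bin(M,q)$, $B'\sim\Bin(M-1,q)$, $0<q<1$ and $b_i=\Pr(B=i)$ we shall use the elementary identities
\begin{equation}\label{eq:bin}
\Pr(B\ge i)-\Pr(B'\ge i)=q\Pr(B'=i-1)=\frac{ib_i}M,\qquad \frac{d}{dq}\Pr(B\ge i)=\frac{ib_i}q .
\end{equation}
Also, $b_i\le\frac12$ for $0<i<M$. Indeed, $b_{i-1}b_{i+1}\ge b_i^2/4$, and hence $b_{i-1}+b_{i+1}\ge b_i$.

Equilibria in which a shareholder may tender everything have a rigid form.

\begin{lemma}\label{l:support}
Let $K<hN$ and let $(X,p)$ be an equilibrium with $X<1$ and $p_h>0$. Then the support of $p$ is $\{a,h\}$ for some $a<h$ such that $h-a$ divides $hN-K$. Moreover, $X=G_a>0$.
\end{lemma}

\begin{proof}
Since $k<hM$ and $u_{h-1}\le u_h$, we have $0<p_h^{M-1}\le G_{h-1}\le X<1$. So the smallest point $a$ of the support is less than $h$, and \eqref{eq:GX} gives $G_a=G_{h-1}=X\in(0,1)$. Thus $S'$ has possible values that are at most $k-h$, possible values that are at least $k-a$, and none strictly between these two numbers.

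Let $y$ be the largest possible value of $S'$ with $y\le k-h$. In a profile with sum $y$ some shareholder tenders less than $h$. Move her to the next point of the support. The new sum is at least $k-a$, so her step is at least $k-a-y\ge h-a$. Consequently $a$ and $h$ are consecutive points of the support, and $y=k-h$. It follows that $hN-K=h(M-1)-y$ is a multiple of $h-a$.
\end{proof}

We now compare $\mathcal S_0$ and $\mathcal S_1$ for the firms with
\begin{equation}\label{eq:firm}
h\ge2,\quad N\ge3,\quad K=(h-1)N+1,\quad\text{$N-1$ has no divisor in $\{2,\dots,h\}$}.
\end{equation}
For example, $N-1$ can be any prime larger than $h$. Here $hN-K=N-1$. By Lemma~\ref{l:support}, for every $t$ an equilibrium with $X<1$ and $p_h>0$ has support $\{h-1,h\}$ and satisfies $X=G_{h-1}>0$.
\smallskip

$\mathbf 0$. Let $t=0$ and $X<1$. If $p_h=0$, then $P=0$, so $X=0$ by \eqref{eq:GX}, and $V=0$. Otherwise the support is $\{h-1,h\}$, and the takeover succeeds when somebody tenders $h$ shares. With $q=p_h$ we get
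$$X=G_{h-1}=1-(1-q)^{N-1}.$$
For each $X\in(0,1)$ this determines a unique $q$. The resulting pair is an equilibrium by \eqref{eq:u}, because $G_j\le X$ for all $j<h$. It gives $V=hN(P-X)=hNq(1-q)^{N-1}$, which is largest at $q=1/N$. Hence $\Pi_0=h(1-\frac1N)^{N-1}$ and $U_0=hX_0=h-\Pi_0$.
\smallskip

$\mathbf 1$. Let $t=1$ and $X<1$. Now $k=(h-1)M$. The support $\{h-1,h\}$ would give $X=G_{h-1}=1$, so $p_h=0$. Then $G_j=0$ for $j<h-1$. If $X>0$, it follows from \eqref{eq:GX} that everybody tenders exactly $h-1$ shares. This is an equilibrium for every $X\in[0,1)$, since $u_{h-1}=(h-1)X+1$ and $u_j=jX$ for all other $j$. It gives $V=K-kX$. Every equilibrium with $X=0$ has $S\le k$ and so $V=KP$. Therefore $X_1=0$, $P_1=1$, $U_1=1$, $V_1=K$, and
$$\Pi_1=K-U_0=\Pi_0+(h-1)(N-1).$$
The investor can come arbitrarily close to this profit with a positive price.
\smallskip

Next we bound the gain for an arbitrary threshold $K>h$, still with $h\ge2$. If $K=hN$, then tendering everything at the price $0$ is an equilibrium, so $\Pi_0=hN\ge\Pi_1$. Let $K<hN$. We claim that every equilibrium has $Q\le(h-1)M$. This is clear if $X=1$ or $p_h=0$. Otherwise Lemma~\ref{l:support} applies. The takeover succeeds when the number $B$ of shareholders who tender everything reaches some integer $i$, and $0<G_a<1$ forces $0<i<M$. By \eqref{eq:Q} and \eqref{eq:bin},
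$$Q=hM(P-G_a)=h\,i\,b_i\le hM/2\le(h-1)M.$$
Thus $\Pi_1\le V_1\le h+(h-1)(N-1)$, while $\Pi_0\ge0$. We have proved the following theorem.

\begin{theorem}\label{t:one}
For the firms \eqref{eq:firm} and $t\in\{0,1\}$, every price in $(0,1)$ admits exactly one symmetric equilibrium. The no-toehold strategy has
$$P_0=1-\Big(1-\frac1N\Big)^N,\qquad \Pi_0=h\Big(1-\frac1N\Big)^{N-1}<\frac h2,$$
and the strategy of buying out one shareholder has
$$P_1=1,\qquad \Pi_1=\Pi_0+(h-1)(N-1).$$
For all $h\ge2$, $N\ge2$ and $h<K\le hN$ we have $\Pi_1-\Pi_0\le(h-1)(N-1)+h$.
\end{theorem}

$\mathbf 2$. For $h=2$, condition \eqref{eq:firm} says that $N=2n\ge4$ and that $K=N+1$ is simple majority. In this case we can also solve the model for all larger toeholds. Let $2\le t\le n$ and $X<1$. Then $k=N+1-2t$ satisfies $1\le k<M$.

The support $\{1,2\}$ would give $X=G_1=1$, so $p_2=0$. Put $q=p_1$. If $q=1$, then $u_0=2>u_1$, which is impossible. If $q=0$, then $X=0$ by \eqref{eq:GX}, and $V=0$. For $0<q<1$ put $\delta=\Pr(B'=k-1)$. The condition $u_0=u_1$ reads
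$$X=G_0-\delta=G_0\,(1-\delta/G_0),\qquad\text{where }G_0=\Pr(B'\ge k),$$
and it implies $u_2<u_0$. The ratio $G_0/\delta$ is a polynomial in $q/(1-q)$ with nonnegative coefficients and no constant term, so it increases from $0$ to $\infty$. Hence, on the interval of $q$ where it is nonnegative, $X$ increases strictly from $0$ to $1$. So each price in $(0,1)$ admits exactly one equilibrium.

For $1\le i<M=N-t$ define $w_{t,i}(q)=t\Pr(B\ge i)+ib_i$. By \eqref{eq:Q} and \eqref{eq:bin}, $V=2w_{t,k}(q)$ and
$$w_{t,i}'(q)=\frac{ib_i}{q(1-q)}\,(t+i-Nq).$$
So $w_{t,i}$ attains its maximum $W(t,i)$ only at $q=\frac{t+i}N$, and $W(t,i)>w_{t,i}(1)=t$. For $i=k$ this $q$ corresponds to a positive price, because $\Pr(B'=k)/\delta=\frac{t+k}k>1$. Thus $V_t=2W(t,k)$ and $U_t=2G_0$, evaluated at $q=\frac{t+k}N$.

The same $q$ maximizes $w_{t+1,k-1}$, and \eqref{eq:bin} gives
$$
\begin{aligned}
W(t,k)&=t(G_0+q\delta)+Mq\delta=tG_0+(t+k)\delta,\\
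W(t+1,k-1)&=(t+1)(G_0+\delta)+(k-1)\delta=W(t,k)+G_0.
\end{aligned}
$$
This is the identity behind the equality of profits in \cite{BBVT}. Here, however, a buyout lowers $k$ by two. For $2\le t<n$ we obtain
$$\Pi_{t+1}-\Pi_t=V_{t+1}-V_t-U_t=2\big(W(t+1,k-2)-W(t+1,k-1)\big).$$
The right side is negative, since $W$ increases strictly in its second argument. Indeed,
$$w_{t,i+1}(q)-w_{t,i}(q)=b_i\Big(\frac{(M-i)q}{1-q}-t-i\Big)$$
vanishes at $q=\frac{t+i}N$, which maximizes $w_{t,i}$ but not $w_{t,i+1}$.

Finally, $b_k\le\frac12$ gives $V_2\le4+(N-3)=V_1$, so $\Pi_2\le\Pi_1-U_1<\Pi_1$. Since $V_n\ge2n$ and $U_s\le2$, we also have $\Pi_n\ge(2-U_0)+(2-U_1)=\Pi_0+1$. This proves:

\begin{theorem}\label{t:two}
Let $h=2$, $N=2n\ge4$ and $K=N+1$. For every $0\le t\le n$, each price in $(0,1)$ admits exactly one symmetric equilibrium. Under $\mathcal S_t$ with $t\ge1$, a shareholder tenders one share with probability $1-\frac{t-1}N$ and none otherwise. The takeover is certain only for $t=1$, and
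$$\Pi_0+N-1=\Pi_1>\Pi_2>\dots>\Pi_n>\Pi_0.$$
\end{theorem}

\subsection{\bf A firm with 4 shareholders}
For $h=2$, $N=4$ and $K=5$ the formulas above give:
\begin{itemize}
\item $X_0=37/64$, $P_0=175/256$ and $\Pi_0=27/32$ without a toehold;
\item $X_1=0$, $P_1=1$ and $\Pi_1=123/32$ after one buyout;
\item $X_2=1/2$, $P_2=15/16$ and $\Pi_2=75/32$ after two buyouts.
\end{itemize}
After one buyout three shares are missing and three shareholders remain. Each gives up one share to make the other one valuable. After two buyouts one share is missing and two shareholders remain, and each hopes that the other will supply it.

\section{Lower and upper bounds for the parameters of the models}\label{s:bounds}

The example suggests measuring how far $k$ is from a multiple of $M$. Put
$$d_t=\min_{m\in\mathbb Z}\big|K-ht-m(N-t)\big|.$$
For an equilibrium let $f=1-P$ and $R=V-ht=Q-htf$. We write $f_t$ and $R_t$ for their values under $\mathcal S_t$, and $D_t=h-U_t$ for the discount at which the next shareholder can be bought out. We know that $R_t\ge0$, and \eqref{eq:Q} gives
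\begin{equation}\label{eq:account}
D_t=\frac{R_t+hNf_t}{N-t},\qquad \Pi_t=R_t+\sum_{s=0}^{t-1}D_s.
\end{equation}

The letters $C,c$ denote positive constants that may change from line to line. These constants, those implied by $O(\cdot)$, and the meaning of ``large $N$'' depend only on $h$ unless stated otherwise. We write $x\asymp y$ if $cy\le x\le Cy$.

\begin{theorem}\label{t:upper}
For all $h,N,K$ and $t$ with $ht<K$, every symmetric equilibrium with $R\ge0$ satisfies
$$R\le\frac{CN}{\sqrt{1+d_t}}\exp\Big(-c\,\frac{t^2d_t}{N^2}\Big)\qquad\text{and}\qquad 1-P\le C\exp\Big(-c\,\frac{t^2d_t}{N^2}\Big).$$
\end{theorem}

For $0\le m<h$ put $\tau_m=\frac{K-mN}{h-m}$, so that $k-mM=(h-m)(\tau_m-t)$. Under simple majority we call the numbers $\tau_m$ with $1\le m<h/2$ the \emph{critical sizes}. They satisfy $\tau_m=\frac{h-2m}{2(h-m)}N+O(1)$. There are none for $h\le2$.

\begin{theorem}\label{t:order}
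Fix $h\ge1$ and let $K$ be simple majority. There is $A=A(h)$ such that the following holds for large $N$ and all $0\le t\le N/2$.
\begin{enumerate}
\item If $h$ is odd and $t$ is at distance at least $A\ln N$ from all critical sizes, then $\Pi_t\asymp\sqrt N$.
\item If $h$ is even, $t\ge1$, and $t$ is at distance at least $A\ln N$ from all critical sizes, then $\Pi_t\asymp N/\sqrt t+N^{2/3}$.
\item If $t=\lceil\tau_m\rceil$ for a critical size $\tau_m$, then $\Pi_t\asymp N$. If moreover $\tau_m$ is an integer, then $\Pi_t\ge m(N-t)$.
\end{enumerate}
\end{theorem}

For odd $h\ge3$ the smallest critical size is $\tau_{(h-1)/2}$, which equals $\frac{N+1}{h+1}$ or $\frac{N+2}{h+1}$. This gives a sharp lower bound on the toehold needed to improve the order of the profit.

\begin{corollary}\label{c:odd}
Let $h\ge3$ be odd, $K$ simple majority and $N$ large. Then $\Pi_t\asymp\Pi_0\asymp\sqrt N$ for every $t\le\frac N{h+1}-A\ln N$, whereas $\Pi_t\asymp N$ for some $t\le\frac N{h+1}+2$.
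\end{corollary}

\begin{remark}
The proofs of the upper bounds apply to any choice of symmetric equilibria with $R_s\ge0$ for all $s$, not just to the best ones for the investor. The lower bounds in Theorem~\ref{t:order}(3) are bounds on $R_t$, so they hold even if the toehold costs the full value $1$ per share. The same is true of the bound $\Pi_1\ge(h-1)(N-1)$ for the firms \eqref{eq:firm}.
\end{remark}

Theorems~\ref{t:upper} and \ref{t:order} will be derived from three lemmas. The first says that, far from divisibility, a substantial profit requires a risk of failure. Square-root bounds on the influence of independent players are well known; see Al-Najjar and Smorodinsky \cite{AS}. We need a bound that also depends on $f$, and for it we adapt the exponential-moment argument behind the level-1 inequality for Boolean functions (see \cite[Section 5.4]{OD}).

\begin{lemma}\label{l:risk}
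Every equilibrium satisfies $Q\le2h(k+1+\ln N)$. If $d=d_t\ge1$, then in addition at least one of the following holds:
\begin{enumerate}
\item[(a)] $Q\le CNe^{-cd}$;
\item[(b)] $0<f<1$ and $Q\le CNf\big(\sqrt{L/d}+L/d\big)$, where $L=\ln(1/f)$.
\end{enumerate}
In case \textup{(b)} we also have $Q\le CN\sqrt{f/d}$.
\end{lemma}

\begin{proof}
Since $U\ge hG_0$ and $P\le G_h$, formula \eqref{eq:Q} gives
\begin{equation}\label{eq:pivot}
Q\le hN\Pr(k-h\le S'<k).
\end{equation}
Put $\nu=M(1-p_0)$. Then $Q\le\E S\le h\nu$. Also $\Pr(S'<k)\le e^k\,\E e^{-S'}\le e^{k+1-\nu/2}$, so $Q\le h$ if $\nu>2(k+1+\ln N)$. This proves the first assertion.

Let $d\ge1$, which implies $K<hN$. We may assume $Q>0$, and hence $X<1$. Let $a$ be a most probable action.
\smallskip

\emph{Case 1: $M(1-p_a)\le\frac d{4h}$.} Let $Y$ count those of the $M-1$ shareholders in $S'$ who do not play $a$. On the event in \eqref{eq:pivot} we have $|S'+a-k|\le h$, so
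$$hY\ge|S'+a-aM|\ge d-h.$$
Since $\E e^Y\le e^{2M(1-p_a)}\le e^{d/(2h)}$, Markov's inequality bounds the probability of this event by $e^{1-d/(2h)}$. Thus (a) holds.
\smallskip

\emph{Case 2: $M(1-p_a)>\frac d{4h}$.} Let $b$ be a most probable action other than $a$. Then $\mu=Mp_b\ge\frac d{4h^2}$. We claim that
\begin{equation}\label{eq:two}
Q\le h^3M\,|G_a-G_b|.
\end{equation}
If $p_h>0$, then by Lemma~\ref{l:support} the support is $\{a,b\}$ and $U=h\min\{G_a,G_b\}$, so \eqref{eq:Q} gives the claim. If $p_h=0$, put $v=U-hX\ge0$. By \eqref{eq:u}, $G_j-X=v/(h-j)$ on the support. Hence $|G_a-G_b|\ge v/h^2$, while \eqref{eq:Q} gives $Q\le hMv$. This proves \eqref{eq:two}.

Let $\xi_i$ equal $1$ if shareholder $i$ plays $b$, equal $-p_b/p_a$ if she plays $a$, and equal $0$ otherwise. Then $|\xi_i|\le1$, $\E\xi_i=0$ and $\E\xi_i^2\le2p_b$. The sum $Z=\sum_{i=1}^M\xi_i$ satisfies
\begin{equation}\label{eq:cov}
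\E[Z\,\mathbf 1_{S<k}]=\mu\,(G_a-G_b).
\end{equation}
The right side is nonzero by \eqref{eq:two}, so $0<f<1$. For $|\lambda|\le1$, Jensen's inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give
$$\exp\big(\lambda\,\E[Z\mid S<k]\big)\le f^{-1}\,\E e^{\lambda Z}\le\exp(L+2\mu\lambda^2).$$
Taking $\lambda=\pm\min\{1,\sqrt{L/\mu}\}$, we obtain $\big|\E[Z\mid S<k]\big|\le3(\sqrt{L\mu}+L)$. By \eqref{eq:cov},
$$|G_a-G_b|\le3f\big(\sqrt{L/\mu}+L/\mu\big).$$
Together with \eqref{eq:two} this gives (b). The last assertion follows because $d\ge1$ and $\sqrt f\,(\sqrt L+L)$ is bounded.
\end{proof}

For lower bounds we use the equilibria with two adjacent actions of Holmstr\"om and Nalebuff \cite{HN}. We verify them in the form that we need.

\begin{lemma}\label{l:adjacent}
Let $k=mM-\ell$, where $1\le m\le h$ and $1\le\ell<M$. For $0<\rho<1$ let $H'\sim\Bin(M-1,\rho)$ and $\delta=\Pr(H'=\ell)$. Suppose that
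$$X=\Pr(H'<\ell)-(h-m)\delta\ge0.$$
Then tendering $m-1$ shares with probability $\rho$, and $m$ shares otherwise, is an equilibrium at the price $X$. It has
$$Q=M\delta\big(\rho(m-1)(h-m)+(1-\rho)m(h-m+1)\big)\ge hM(1-\rho)\delta.$$
\end{lemma}

\begin{proof}
We have $G_j=\Pr(H'\le\ell+j-m)$. Hence $G_{m-1}-X=(h-m)\delta$ and $G_m-X=(h-m+1)\delta$. This gives the formula for $Q$, and shows that $v_j=(h-j)(G_j-X)$ satisfies $v_{m-1}=v_m$. By \eqref{eq:u} it remains to show that these two terms are the largest. If $m=h$, they are zero and all the others are nonpositive.

Let $m<h$. The indices $j$ with $v_j>0$ form an interval that contains $m-1$ and $m$. A binomial distribution function is log-concave, so $G_j^2\ge G_{j-1}G_{j+1}$. For three consecutive indices in the interval we claim that
$$(G_j-X)^2\ge(G_{j-1}-X)(G_{j+1}-X).$$
If $G_{j-1}+G_{j+1}\le2G_j$, this follows from the inequality between the arithmetic and geometric means. Otherwise the difference of the two sides is
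$$G_j^2-G_{j-1}G_{j+1}+X(G_{j-1}+G_{j+1}-2G_j)\ge0.$$
The factor $h-j$ is log-concave as well, so $v_{j+1}/v_j$ is nonincreasing on the interval. It equals $1$ at $j=m-1$, which completes the proof.
\end{proof}

\begin{lemma}\label{l:lower}
Let $t\le N/2$ and $k=mM-\ell$, where $1\le m\le h$ and $0\le\ell\le\frac34M$.
\begin{enumerate}
\item If $\ell=0$, then $R_t\ge k$.
\item For each fixed $\ell$ we have $R_t\ge c_\ell N$ for $N\ge N_\ell$, where $c_\ell>0$ and $N_\ell$ depend only on $\ell$ and $h$.
\item For large $N$ we have $R_t\ge cN/\sqrt{1+\ell}-ht$, uniformly in $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $X=0$ and let everybody tender $m$ shares. Then $u_j=0$ for $j<m$ and $u_j=h-j$ for $j\ge m$. So this is an equilibrium, and it has $R=k$. (Equilibria in which exactly the required number of shares is tendered go back to \cite{BL}.)

2. By part 1 we may assume $\ell\ge1$. Apply Lemma~\ref{l:adjacent} with $\rho=\lambda/M$, where $\lambda=\frac1{2h}$. As $N\to\infty$,
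$$\delta\to e^{-\lambda}\lambda^\ell/\ell!\qquad\text{and}\qquad\Pr(H'<\ell)\ge\Pr(H'=0)\to e^{-\lambda},$$
so eventually $X>0$. Failure requires $\ell+1$ shareholders to tender $m-1$ shares, so $f\le\lambda^{\ell+1}/(\ell+1)!$. Since $t\le M$,
$$\frac R{hM}\ge(1-\rho)\delta-f\ge\frac{\lambda^\ell}{\ell!}\Big(e^{-\lambda}-\frac\lambda{\ell+1}\Big)-o(1).$$
The bracket is positive because $\lambda\le\frac12$.

3. Take $\rho=\ell/M\le\frac34$, where $\ell\ge1$. Then $\delta=\binom M\ell\rho^\ell(1-\rho)^{M-\ell}\asymp\ell^{-1/2}$ by Stirling's formula. The mean of $H'$ is within $1$ of $\ell$, and its variance is at least $\ell/8$. By the central limit theorem, $\Pr(H'<\ell)\to\frac12$ as $\ell\to\infty$, uniformly in $M$. So there is $\ell_0=\ell_0(h)$ such that $X\ge0$ for $\ell\ge\ell_0$. For these $\ell$, Lemma~\ref{l:adjacent} gives $R_t\ge Q-ht\ge cN/\sqrt\ell-ht$. The values $\ell<\ell_0$ are covered by part 2.
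\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Put $d=d_t$ and $x=t^2d/N^2\le d$. The case $d=0$ is trivial, because $R\le hN$. Let $d\ge1$. We have $R\le Q$, and the assumption $R\ge0$ means that $htf\le Q$.

Suppose that alternative (a) of Lemma~\ref{l:risk} holds. Then $R\le CNe^{-cd}$, which is at most $CNd^{-1/2}e^{-cx}$ after a change of constants. The bound on $f$ is trivial for $x\le1$. If $x>1$, then $N/t<\sqrt d$, so $f\le Q/(ht)\le C\sqrt d\,e^{-cd}$. This is at most $Ce^{-cx}$ after a change of constants.

Suppose that (b) holds. Dividing $htf\le Q$ by $Nf$, we get $t/N\le C(\sqrt{L/d}+L/d)$. If $L\le d$, this yields $L\ge cx$. If $L>d$, then $L>x$. In both cases $f\le e^{-cx}$, and the bound on $R$ follows from $Q\le CN\sqrt{f/d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:order}]
For part 3, note that $t=\lceil\tau_m\rceil$ gives $k=mM-\ell$ with $0\le\ell<h$. The assertions follow from Lemma~\ref{l:lower}(1),(2) and from $R_t\le\Pi_t\le hN$.

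For parts 1 and 2, put $\Lambda=\sqrt N$ if $h$ is odd and $\Lambda=N^{2/3}$ if $h$ is even. Write $K=hN/2+\theta$, where $\theta\in\{\frac12,1\}$. After $s\le N/2$ buyouts, $M_s=N-s\ge N/2$ shareholders remain, and the number of missing shares is
\begin{equation}\label{eq:ks}
k_s=\tfrac h2M_s-\tfrac h2s+\theta.
\end{equation}
Call $s$ \emph{small} if $s\le\frac N{4h}$, and \emph{large} otherwise. For small $s$ write $k_s=\lceil h/2\rceil M_s-\ell_s$. Since $\frac h2s\le\frac14M_s$, formula \eqref{eq:ks} gives
\begin{equation}\label{eq:small}
\begin{aligned}
&\tfrac14M_s\le\ell_s\le\tfrac34M_s\ \text{ and }\ d_s\asymp N&&\text{if $h$ is odd},\\
&d_s=\ell_s=\tfrac h2s-1\le\tfrac14M_s&&\text{if $h$ is even and $s\ge1$}.
\end{aligned}
\end{equation}
For large $s$ and $m\ge h/2$ we have $mM_s-k_s\ge N/8-1$. Hence for large $s$
\begin{equation}\label{eq:large}
d_s\ge\min\Big\{\frac N8-1,\ \min_{0\le m<h/2}|s-\tau_m|\Big\}.
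\end{equation}

\emph{Upper bounds.} By \eqref{eq:account} and Theorem~\ref{t:upper}, $D_s\le C\exp(-cs^2d_s/N^2)$. By \eqref{eq:small}, for small $s$ this gives $D_s\le Ce^{-cs^2/N}$ if $h$ is odd, and $D_s\le Ce^{-cs^3/N^2}$ if $h$ is even. For large $s$ it gives $D_s\le Ce^{-cd_s}$, and these terms have a bounded sum by \eqref{eq:large}. Therefore $\sum_sD_s=O(\Lambda)$.

It remains to bound $R_t$. For small $t$, Theorem~\ref{t:upper} and \eqref{eq:small} give $R_t=O(\sqrt N)$ in part 1 and $R_t=O(N/\sqrt t)$ in part 2. For large $t$, Theorem~\ref{t:upper} gives $R_t\le CNe^{-c_0d_t}$ with some $c_0=c_0(h)>0$. Set $A=1/c_0$, and let $t$ be at distance at least $A\ln N$ from the critical sizes. If also $|t-\tau_0|\ge A\ln N$, then $R_t=O(1)$ by \eqref{eq:large}. Otherwise $k_t=h(\tau_0-t)=O(\ln N)$, and the first assertion of Lemma~\ref{l:risk} gives $R_t=O(\ln N)$. Now \eqref{eq:account} yields both upper bounds.
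\smallskip

\emph{Lower bounds.} Let $0<\varepsilon\le1$ and $s\le\varepsilon\Lambda$, with $s\ge1$ if $h$ is even. For large $N$ such an $s$ is small, and \eqref{eq:small} gives $s\sqrt{1+\ell_s}\le C\varepsilon N$. By Lemma~\ref{l:lower}(3) we can fix $\varepsilon=\varepsilon(h)$ so small that
\begin{equation}\label{eq:Rlow}
R_s\ge\frac{cN}{\sqrt{1+d_s}}\quad\text{for all these $s$.}
\end{equation}
If $t\le\varepsilon\Lambda$, the lower bounds follow from $\Pi_t\ge R_t$. In part 2 we use here that $N/\sqrt t\ge N^{2/3}$.

Let $t>\varepsilon\Lambda$, and consider $\varepsilon\Lambda/2\le s\le\varepsilon\Lambda$. In this range $d_s\to\infty$ uniformly as $N\to\infty$, so \eqref{eq:Rlow} rules out alternative (a) of Lemma~\ref{l:risk}. Hence
$$\frac{cN}{\sqrt{1+d_s}}\le R_s\le CN\sqrt{f_s/d_s},$$
and $f_s$ is bounded below by a positive constant. By \eqref{eq:account}, $D_s\ge hf_s$, and all terms of $\Pi_t$ are nonnegative. Summing over this range gives $\Pi_t\ge c\Lambda$. This suffices, since in part 2 we now have $N/\sqrt t=O(N^{2/3})$.
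\end{proof}

\begin{remark}
Theorem~\ref{t:order} omits the case $t=0$ for even $h$, which is easy to complete. For $h\ge4$, Lemma~\ref{l:adjacent} with $m=\frac h2+1$, $\ell=N-1$ and $\rho^{N-1}=\frac1h$ gives $X=\frac12$ and $\Pi_0\ge\frac{h-2}4N$. For $h=2$ and even $N\ge4$, Theorem~\ref{t:one} gives $\Pi_0<1$. For $h=2$ and odd $N$, a takeover requires $p_2>0$, and Lemma~\ref{l:support} allows the support $\{0,2\}$ besides $\{1,2\}$. With the support $\{0,2\}$ we have $G_1=G_0$, and we recover the equilibria of \cite{BBVT} with doubled payoffs. So after a two-for-one split, the firm of \cite{BBVT} has $\Pi_0\asymp\sqrt N$, whereas $\Pi_1\ge N-1$ by Lemma~\ref{l:lower}(1).
\end{remark}

\section{Conclusion}\label{s:concl}

The equality $\Pi_0=\Pi_1$ of \cite{BBVT} does not survive a stock split. With $h\ge2$ shares per shareholder and suitable $N$ and $K$, one buyout adds $(h-1)(N-1)$ to the profit, and no threshold allows a gain that is larger by more than $h$. The investor need not want the largest toehold available. With two shares per shareholder, even $N$ and simple majority, his profit is below $1$ without a toehold, exceeds $N-1$ after one buyout, and then decreases strictly to order $N^{2/3}$. With three shares per shareholder and simple majority, it stays of order $\sqrt N$ until he owns about a quarter of the firm, where it reaches order $N$.

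These results concern equal holdings, buyouts of whole holdings and symmetric equilibria. Asymmetric equilibria can give a large profit without any toehold \cite{BL}. The price of the toehold follows the rule of \cite{BBVT} and is not derived from a bargaining game. Finally, we have not determined the order of $\Pi_t$ at every point of the logarithmic windows around the critical sizes.

\end{document}
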